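# Extreme Spacings of Linear Processes with Weibull-Type Innovations: A Threshold at the Normal Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classification of tails by the extreme spacing, and the tests of Rojo and Ott (2010) that rest on it, assume independent observations. We consider instead a linear process with square summable coefficients, at least one of them positive. The innovations are continuous, with a Weibull-type right tail of exponent $p$ and a regular left tail that is no heavier. For $1<p\le2$, with no further condition on the coefficients, the top spacings on the cumulative hazard scale have the same limit law as in an independent sample. The spacings of disjoint blocks of comparable size are asymptotically independent. The same holds for $p\le1$ when one positive coefficient dominates, and for $p>2$ under a logarithmic condition on the small coefficients. For every $p>2$ some such condition is needed, and the power of the logarithm is sharp. Under these assumptions the classification, the asymptotic levels of the tests, and the consistency of Pickands' estimator carry over to increasing transformations of the process. For every $p>1$ this covers processes whose maxima are attracted to no extreme value law.

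## 1. Introduction

Whether a tail is exponential, lighter or heavier is a basic question about floods, insurance claims and financial returns. The Extremal Types Theorem answers it only coarsely, and only when the normalized maximum has a limit law. Schuster (1984) and Rojo (1996) classify tails instead by the extreme spacing (ES), the difference between the two largest observations. In an independent sample this difference tends in distribution to zero, to an exponential law, or to infinity, according as the tail is short, medium or long. Rojo and Ott (2010) turn this fact into tests of a medium tail that need no norming constants. They gain power by summing their statistic over blocks.

These results assume independence, although river flows and financial series are standard examples of long memory. Extreme value theory for dependent data proceeds through the maximum, and must therefore restrict the memory. For Gaussian sequences, Berman (1964) obtained the classical limit when the correlations satisfy $\rho(n)\ln n\to0$. Mittal and Ylvisaker (1975) found other limits when this fails; see also McCormick (1980), Leadbetter, Lindgren and Rootzén (1983, Chapter 6), and Li and Muirhead (2026).

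For non-Gaussian moving averages, the closest work is that of Rootzén (1986), who treated innovations with tails like $\exp(-x^p)$. It was extended by Davis and Resnick (1988) and Klüppelberg and Lindner (2005). All three assume summable coefficients, and for $p>1$ a smooth density is required. Kulik (2008) and Scheffel, Oesting and Stupfler (2026) allow long memory of power type. Their results concern sums over a growing number of extremes, and not the few largest observations.

The purpose of this paper is to determine how much memory the extreme spacings tolerate. Under the tail condition (A1) below, the answer changes at the normal tail. For $1<p\le2$, every square summable coefficient sequence with a positive term gives the spacings of an independent sample, however slowly or irregularly it decays. For $p>2$ this is false, and we find the power of the logarithm at which it breaks down. For $p\le1$ the conclusion holds when one positive coefficient dominates. No density is assumed.

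The proof does not pass through a limit law for the maximum. It combines an exact identity for the innovation that enters a top observation with the largest weight, and large deviation bounds that locate this innovation. The identity adapts to arbitrary innovations the conditioning argument behind the Gaussian spacing tests of Lockhart et al. (2014) and Taylor, Loftus and Tibshirani (2016). The use of exponential tilting for moving averages follows Rootzén (1986).

Section 2 describes the model, and Section 3 gives the limit theorem and its sharpness. Sections 4 and 5 treat testing and blocking. Section 6 compares the spacings with the maximum. Proofs are in the Appendix.

## 2. Linear Processes with Weibull-Type Innovations

For a distribution function $G$, write $\bar G=1-G$ and $\Lambda_G=-\ln\bar G$. The exponential law with rate $\theta$ is denoted by $Exp(\theta)$.

**Definition 1** (Rojo (1996)). *Let $\bar G(y)>0$ for all $y$. Then $G$ is short-tailed, medium-tailed with rate $\theta\in(0,\infty)$, or long-tailed if, for every $t>0$, the difference $\Lambda_G(y+t)-\Lambda_G(y)$ tends to $\infty$, $\theta t$, or $0$, respectively, as $y\to\infty$.*

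Consider the process
$$X_t=\sum_{j\in\mathbb Z}c_j\xi_{t-j},\qquad t\in\mathbb Z, \tag{1}$$
and put $\sigma^2(\varepsilon)=\sum_{|c_j|<\varepsilon}c_j^2$. The following conditions will be used.

**(A1)** The $\xi_t$ are independent copies of a variable $\xi$ with mean zero and a continuous distribution. For some $p>0$, the variable $(\xi_+)^p$ is medium-tailed with rate 1, and $-x^{-p}\ln P(\xi<-x)$ has a limit in $[1,\infty]$ as $x\to\infty$.

**(A2)** $\sum c_j^2<\infty$ and $c_0=\max_jc_j=1$. If $p\le1$, then also $|c_j|<1$ for $j\ne0$.

**(A3)** If $p>2$, then $(\ln1/\varepsilon)^{1-2/p}\sigma^2(\varepsilon)\to0$ as $\varepsilon\to0$.

The rate 1, the value $c_0=1$ and the position of the largest coefficient are normalizations. The extra requirement for $p\le1$ excludes the clusters that tied coefficients can produce; see Rootzén (1986). Condition (A3) depends only on the values of the coefficients, not on their order.

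**Example 1:** The right tail condition holds whenever $\xi$ has a failure rate asymptotic to $px^{p-1}$. After centering and scaling, (A1) covers the normal law ($p=2$), the Laplace, logistic and gamma laws ($p=1$), and all Weibull laws.

**Example 2:** Fractionally integrated noise with memory parameter in $(0,1/2)$ satisfies (A2) and (A3) for every $p$. Next let $c_0=1$, $c_j=j^{-1/2}(\ln j)^{-b}$ for $j\ge3$, and $c_j=0$ otherwise. Both conditions hold when $b>\max(1/2,\,1-1/p)$. For $1/2<b\le1$ the correlations violate Berman's condition.

Let $F$ be the distribution of $X_0$, which is continuous, and let $\Lambda=\Lambda_F$. For $p\le1$ put $\mu(y)=py^{p-1}$. For $p>1$ put $\Psi(\lambda)=\ln Ee^{\lambda X_0}$, and let $\mu$ be the inverse of $\Psi'$ on $[0,\infty)$.

**Lemma 2.** *Under (A1) and (A2), as $y\to\infty$,*
$$\Lambda\big(y+t/\mu(y)\big)-\Lambda(y)\to t$$
*locally uniformly in $t\ge0$. In particular, $F$ is long-, medium- or short-tailed according as $p<1$, $p=1$ or $p>1$.*

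## 3. The Limit Law of the Extreme Spacings

The variables $H_t=\Lambda(X_t)$ are $Exp(1)$. For a finite set $A\subset\mathbb Z$, let $H_{[l]}(A)$ be the $l$th largest of the $H_t$, $t\in A$. The same notation is used for other sequences, and $A$ is omitted when it is clear. If the $H_t$ were independent, the variables $l(H_{[l]}-H_{[l+1]})$ would be independent and $Exp(1)$.

We call sets $A_1,\dots,A_k\subset\mathbb Z$, depending on $n$, *blocks* if they are disjoint and each ratio $|A_a|/n$ is bounded away from $0$ and $\infty$. Blocks need not be intervals, and they may interlace.

**Theorem 3.** *Assume (A1)–(A3), fix $k$ and $m$, and let $A_1,\dots,A_k$ be blocks. As $n\to\infty$, the variables*
$$l\,\{H_{[l]}(A_a)-H_{[l+1]}(A_a)\},\qquad 1\le l\le m,\quad 1\le a\le k,$$
*converge jointly in distribution to independent $Exp(1)$ variables. Moreover, $H_{[l]}(A_a)/\ln n\to1$ in probability for each fixed $l$.*

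Since the sequence of blocks is arbitrary, the convergence is uniform over all blocks with given bounds on $|A_a|/n$. The next theorem shows that (A3) is not an artifact of the proof.

**Theorem 4.** *Assume (A1) with $p>2$. Let $\omega\ge1$ be any function with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$. There are nonnegative coefficients satisfying (A2) and*
$$(\ln1/\varepsilon)^{1-2/p}\sigma^2(\varepsilon)\le\omega(\varepsilon)\quad\text{for all small }\varepsilon,$$
*for which $H_{[1]}-H_{[2]}\to0$ in probability along a subsequence of the samples $\{1,\dots,n\}$.*

Thus, under (A1) with $p>1$, the conclusion of Theorem 3 holds for all coefficients satisfying (A2) if and only if $p\le2$. For $p>2$ we do not settle the borderline case in which the quantity in (A3) is bounded but does not tend to zero. Table 1 summarizes the results.

*Table 1. Conditions for the spacings to behave as in an independent sample*

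| Exponent | Class of $F$ | Condition besides $\sum c_j^2<\infty$ and $\max c_j=c_0=1$ |
|---|---|---|
| $p<1$ | Long | $\lvert c_j\rvert<1$ for $j\neq0$ |
| $p=1$ | Medium | $\lvert c_j\rvert<1$ for $j\neq0$ |
| $1<p\le2$ | Short | None |
| $p>2$ | Short | (A3), which cannot be dropped |

Two lemmas lead to Theorem 3. The first is exact and uses no assumption on the form of the tail. Write $\Lambda_\xi$ for the cumulative hazard of $\xi$.

**Lemma 5.** *Let the innovations be independent and identically distributed, with mean zero, finite variance and a continuous distribution. Let $\sum c_j^2<\infty$ and $c_0=\max c_j=1$. Let $m<|A|<\infty$, and let $T\subset A$ index the $m$ largest $X_t$, $t\in A$. For $i\in A$, let $V_i\in[-\infty,\infty]$ be the infimum of those $x$ for which $i$ would belong to $T$ if $\xi_i$ were replaced by $x$. If $i^*$ is drawn uniformly from $T$, then*
$$\Lambda_\xi(\xi_{i^*})-\Lambda_\xi(V_{i^*})$$
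*is $Exp(1)$ and is independent of $\big(i^*,(\xi_t)_{t\ne i^*}\big)$.*

The second lemma locates $\xi_{i^*}$ and shows that the top observations are far apart in time.

**Lemma 6.** *Under (A1)–(A3) there are $u_n\to\infty$ and $x_n\to\infty$ such that the following hold, with $\lambda_n=px_n^{p-1}$.*

*(i) For each $\varepsilon>0$ there is $\delta>0$ with $nP(X_0>u_n-\delta x_n,\ |\xi_0/x_n-1|>\varepsilon)\to0$.*

*(ii) For each $h\ne0$ there is $\delta>0$ with $nP(X_0>u_n-\delta x_n,\ X_h>u_n-\delta x_n)\to0$.*

*(iii) For each block $A$ and each fixed $l$, $X_{[l]}(A)=u_n+o_P(x_n)$.*

*(iv) If $y_n=u_n+o(x_n)$, then $\mu(y_n)/\lambda_n\to1$ and $\Lambda(y_n)\ge(1-o(1))\ln n$.*

## 4. Testing for an ES Medium Tail

The variables $H_t$ are unchanged by a strictly increasing transformation of the data, so the marginal law can be chosen freely. Let $G$ be any continuous distribution function, and suppose that we observe
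$$Y_t=G^{-1}(F(X_t)).$$
Then $Y_t$ has distribution $G$ and $\Lambda_G(Y_t)=H_t$. The choice $G=F$ gives the linear process itself. Let $S(A)=Y_{[1]}(A)-Y_{[2]}(A)$.

**Theorem 7.** *Assume (A1)–(A3), and let $A$ be a block. If $G$ is short-tailed, then $S(A)\to0$ in probability. If $G$ is medium-tailed with rate $\theta$, then $S(A)\to Exp(\theta)$ in distribution. If $G$ is long-tailed, then $S(A)\to\infty$ in probability.*

By Lemma 2, the extreme spacing of the untransformed series therefore reveals the class of the unobserved innovations, with no model fitted. In the example of Theorem 4, by contrast, the medium-tailed series $H_t$ looks short-tailed along a subsequence.

Let $\bar G_A$ be the empirical survival function of the $Y_t$, $t\in A$. The statistic of Rojo and Ott (2010) is
$$T(A)=\frac{-\ln\bar G_A\big(\ln Y_{[1]}\big)}{\ln Y_{[1]}}\;S(A). \tag{2}$$
Large values indicate a long tail, and small values a short one. Write $r_G$ for the failure rate of $G$ when it exists.

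**Theorem 8.** *Assume (A1)–(A3), and let $A$ be a block.*

*(i) If $G$ is medium-tailed, then $T(A)\to Exp(1)$ in distribution.*

*(ii) If $G$ is absolutely continuous and $r_G(y)\le y^{-\varepsilon}$ for some $\varepsilon>0$ and all large $y$, then $T(A)\to\infty$ in probability.*

*(iii) If $G$ is absolutely continuous and $y^{\varepsilon}\le r_G(y)\le y^{1/\varepsilon}$ for some $\varepsilon>0$ and all large $y$, then $T(A)\to0$ in probability.*

The tests thus keep their asymptotic levels with unchanged critical values. They are consistent against normal, lognormal, Pareto and nonexponential Weibull marginals. These statements are pointwise in the model, and no rate of convergence is claimed.

## 5. Blocking the Data

Under long memory, different blocks may share a large common component. By Theorem 3 it does not affect their spacings.

**Theorem 9.** *Assume (A1)–(A3), and let $A_1,\dots,A_k$ be blocks, with $k$ fixed. If $G$ is medium-tailed, then $\sum_aT(A_a)$ converges in distribution to the gamma law with shape $k$ and scale 1. In cases (ii) and (iii) of Theorem 8, the sum tends in probability to $\infty$ and to $0$, respectively.*

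Blocks may also be chosen at random. Averaging over the choice gives a result for every intermediate threshold.

**Theorem 10.** *Assume (A1)–(A3). Let $d=d_n$ be integers with $d\to\infty$ and $d/n\to0$, and order the sample $\{1,\dots,n\}$. For each $t>0$,*
$$\frac1d\,\#\{i\le n:\ H_i>H_{[d]}+t\}\to e^{-t}\quad\text{in probability}.$$
*If $G$ is in the domain of attraction of the extreme value law with index $\gamma\in\mathbb R$, then the estimator of Pickands (1975) is consistent:*
$$\log_2\frac{Y_{[d]}-Y_{[2d]}}{Y_{[2d]}-Y_{[4d]}}\to\gamma\quad\text{in probability}.$$

## 6. Comparison with the Sample Maximum

The preceding results cannot be obtained from a classical limit theorem for maxima, because no such theorem holds under (A1)–(A3).

**Theorem 11.** *Assume (A1) with $p>1$. There are nonnegative coefficients satisfying (A2) and (A3) for which $\max_{t\le n}X_t$, suitably centered and scaled, has a nondegenerate normal limit along a subsequence. Hence no normalization of the maximum converges to an extreme value law.*

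Theorems 4 and 11 use the same construction, a small random shift common to the whole sample. Such a shift cancels from the spacings, but it governs the fluctuations of the maximum. When $p>2$ it can also dominate the tail of $F$, since it is nearly normal while the rest of the process has a lighter tail. The marginal distribution then predicts the wrong scale for the spacings.

## 7. Appendix

Below, $C$ denotes constants that depend only on the law of $\xi$ and on the coefficients. "With high probability" means with probability tending to one. For a finite set $J$, write $X_t^J=\sum_{j\in J}c_j\xi_{t-j}$.

**The innovations.** The function $\ell(y)=\Lambda_\xi(y^{1/p})$ is nondecreasing, and $\ell(y+t)-\ell(y)\to t$. The convergence is therefore locally uniform, and $\Lambda_\xi(x)\sim x^p$.

Suppose that $v<z$, $z\to\infty$, and $\Lambda_\xi(z)-\Lambda_\xi(v)$ stays bounded. Then $v\to\infty$ and $z^p-v^p=\Lambda_\xi(z)-\Lambda_\xi(v)+o(1)$. Hence $v/z\to1$, and the mean value theorem gives
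$$pz^{p-1}(z-v)=\Lambda_\xi(z)-\Lambda_\xi(v)+o(1). \tag{3}$$

**Tail bounds for $p\le1$.** Let $\|Z\|_{\psi}=\inf\{s>0:E\exp(|Z/s|^p)\le2\}$. We use Talagrand's inequality (Ledoux and Talagrand (1991), Theorem 6.21): for $0<p\le1$ and finitely many independent variables $Z_j$,
$$\Big\|\sum Z_j\Big\|_\psi\le C_p\Big(E\Big|\sum Z_j\Big|+\big\|\max|Z_j|\big\|_\psi\Big).$$
If $\sum a_j^2=1$ and $x\ge1$, then
$$P(\max|a_j\xi_j|>x)\le C\sum_j e^{-|x/a_j|^p/2}\le Ce^{-x^p/4}.$$
By homogeneity and Fatou's lemma, $\|\sum a_j\xi_j\|_\psi\le C\|a\|_2$ for every square summable $a$.

Now split such a sum into finitely many terms and a remainder with small $\|a\|_2$. Since $|x+y|^p\le|x|^p+|y|^p$ and $Ee^{\beta|\xi|^p}<\infty$ for $\beta<1$, we obtain
$$E\exp\Big(\beta\Big|\sum a_j\xi_j\Big|^p\Big)<\infty\qquad\text{for }\beta<\|a\|_\infty^{-p}. \tag{4}$$
By Chebyshev's inequality, for $Z=X_0$ or $Z=X_0^J$ with $0\in J$,
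$$P(Z>y)\ge\tfrac12P(\xi>y+C). \tag{5}$$
In particular, $\Lambda(y)\sim y^p$.

Finally, for each $\varepsilon>0$ there is $\eta>0$ such that, for large $y$,
$$P\big(X_0>(1-\eta)y,\ |\xi_0-y|>\varepsilon y\big)\le e^{-(1+\eta)y^p}. \tag{6}$$
The part with $\xi_0>(1+\varepsilon)y$ is immediate. For the other part, let $\rho=\sup_{j\ne0}|c_j|<1$, and take $b>0$ with $(1+b)\rho\le1$. If $\eta$ is small, then $X_0>(1-\eta)y$ and $\xi_0<(1-\varepsilon)y$ imply
$$X_0+b(X_0-\xi_0)>(1+b\varepsilon/2)y.$$
The coefficients on the left have supremum norm 1, so (4) gives (6).

**Tail bounds for $p>1$.** Put $q=p/(p-1)$, $K(s)=\ln Ee^{s\xi}$ and $x_\lambda=(\lambda/p)^{q-1}$. Then $\lambda=px_\lambda^{p-1}$, and $\lambda x_\lambda$ is a constant multiple of $\lambda^q$.

Kasahara's theorem (Bingham, Goldie and Teugels (1987), Theorem 4.12.7) gives the following: if $-\ln P(Z>x)\sim bx^p$, then $\ln Ee^{sZ}\sim\sup_{x>0}(sx-bx^p)$ as $s\to\infty$. Applying it to both tails,
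$$K(\lambda s)/\lambda^q\to K_\infty(s)=a_+s_+^q+a_-s_-^q\qquad(\lambda\to\infty),$$
where $a_+=(p-1)p^{-q}$ and $a_-\ge0$. If the limit in (A1) is infinite, then $a_-=0$ by comparison. By convexity, the derivatives also converge locally uniformly. In particular, $K'(\lambda)\sim x_\lambda$. Furthermore,
$$0\le K(s)\le Cs^2(1+|s|)^{q-2},\qquad K''(s)=o(|s|^{2q-2})\ \text{ as }|s|\to\infty. \tag{7}$$
To see the second statement, tilt the law of $\xi$ by $e^{\pm\lambda\xi}$. The cumulant function of $\xi/\lambda^{q-1}$ at $b$ is then $K(\pm\lambda+b\lambda^{1-q})-K(\pm\lambda)$. This tends to $bK_\infty'(\pm1)$, so the variance tends to zero.

We have $\Psi(\lambda)=\sum K(\lambda c_j)<\infty$. Put $R(\lambda)=\lambda\Psi'(\lambda)-\Psi(\lambda)$, and define $dP_\lambda=e^{\lambda X_0-\Psi(\lambda)}dP$. Under $P_\lambda$ the innovations are independent, and $\xi_{-j}$ is tilted by $e^{\lambda c_j\xi}$. The mean of $X_0$ is $\Psi'(\lambda)$. Its variance is $\sum c_j^2K''(\lambda c_j)$, which is $o(x_\lambda^2)$ by (7).

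Apply Markov's inequality to $e^{\pm b\lambda\xi_0}$ with $b$ small, and use $K'(\lambda)\sim x_\lambda$. For each $\varepsilon>0$ this gives $\eta>0$ such that, for large $\lambda$,
$$P_\lambda(|\xi_0/x_\lambda-1|>\varepsilon)\le2e^{-\eta\lambda x_\lambda}. \tag{8}$$
By change of measure, for every real $\delta$ and every event $B$,
$$P(X_0>\Psi'(\lambda)-\delta x_\lambda,\ B)\le e^{-R(\lambda)+\delta\lambda x_\lambda}P_\lambda(B). \tag{9}$$
For each $\eta>0$, the event $|X_0-\Psi'(\lambda)|<\eta x_\lambda$ has $P_\lambda$-probability tending to one. Hence, for large $\lambda$,
$$P(X_0>\Psi'(\lambda)-\eta x_\lambda)\ge e^{-R(\lambda)-2\eta\lambda x_\lambda}. \tag{10}$$

The bound (10) also holds for $X_0^J$ in place of $X_0$, provided that $J=J_\lambda$ satisfies
$$\sum_{j\notin J}K(2\lambda c_j)=o(\lambda^q). \tag{11}$$
Indeed, $0\le K(s)\le sK'(s)\le K(2s)$. Dropping the terms outside $J$ thus changes the cumulant function by $o(\lambda^q)$ and the tilted mean by $o(x_\lambda)$. It does not increase the tilted variance.

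For $|\delta|\le1/2$ and large $\lambda$, define $\lambda^\delta$ by $\Psi'(\lambda^\delta)=\Psi'(\lambda)+\delta x_\lambda$. The function $\Psi'-K'$ is nondecreasing, so $|K'(\lambda^\delta)-K'(\lambda)|\le|\delta|x_\lambda$. Also $dR(s)=s\,d\Psi'(s)$. It follows that
$$|x_{\lambda^\delta}/x_\lambda-1|\le|\delta|+o(1),\qquad R(\lambda^\delta)-R(\lambda)=\delta\tilde\lambda x_\lambda, \tag{12}$$
for some $\tilde\lambda$ between $\lambda$ and $\lambda^\delta$.

**Proof of Lemma 2:** Put $z=y$ if $p\le1$, and $z=x_{\mu(y)}$ if $p>1$. In both cases $\mu(y)=pz^{p-1}$. We first show that, conditionally on $X_0>y$, the ratio $\xi_0/z$ tends to 1 in probability.

For $p\le1$ this follows from (5) and (6). For $p>1$, let $\lambda=\mu(y)$. Apply (10) at $\lambda^\delta$ with $\eta=\delta/2$, and use (12). For each small $\delta>0$ and large $y$,
$$P(X_0>y)\ge e^{-R(\lambda)-C\delta\lambda x_\lambda}.$$
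Comparing this with (8) and (9) proves the claim.

Now let $v=y-(X_0-\xi_0)$, which is independent of $\xi_0$. Conditionally on $X_0>y$, that is, on $\xi_0>v$, the variable $\Lambda_\xi(\xi_0)-\Lambda_\xi(v)$ is $Exp(1)$. Since $X_0-y=\xi_0-v$, (3) shows that the conditional law of $\mu(y)(X_0-y)$ tends to $Exp(1)$. This is the stated limit, and monotonicity makes it locally uniform. The classification follows because $\mu(y)$ tends to $0$, $1$ or $\infty$ in the three cases. ∎

**Proof of Lemma 5:** For $s\ne t$, the difference $X_s-X_t$ is a nonzero linear form in the innovations. Hence there are almost surely no ties.

Adding $b$ to $\xi_i$ adds $c_{t-i}b$ to $X_t$. Since $c_{t-i}\le c_0$, every difference $X_i-X_t$ is nondecreasing in $\xi_i$. Therefore $\{i\in T\}=\{\xi_i>V_i\}$ almost surely, and $V_i$ depends only on the other innovations. For an event $B$ determined by those innovations, and for $x\ge0$,
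$$P\big(i^*=i,\ B,\ \Lambda_\xi(\xi_i)-\Lambda_\xi(V_i)>x\big)=m^{-1}e^{-x}E\big[1_Be^{-\Lambda_\xi(V_i)}\big]=e^{-x}P(i^*=i,\ B).\qquad∎$$

**Proof of Lemma 6:** We prove (i), (ii) and (iv), together with two further statements. For every $\delta>0$,
$$nP(X_0>u_n+\delta x_n)\to0,\qquad n|J|^{-2}P(X_0^J>u_n-\delta x_n)\to\infty. \tag{13}$$
Here $J=\{j:|c_j|\ge\varepsilon_n\}$ for a suitable sequence $\varepsilon_n\to0$. Note that $|J|\le C\varepsilon_n^{-2}$.

*The case $p\le1$.* Take $u_n=x_n=(\ln n)^{1/p}$ and $\varepsilon_n=1/\ln n$. Part (i) follows from (6). The coefficients of $X_0+X_h$ have supremum norm at most $1+\rho<2$, so (4) gives (ii). Part (iv) and (13) follow from $\Lambda(y)\sim y^p$ and (5).

*The case $p>1$.* The function $R$ is continuous and increasing. Each term $sK'(s)-K(s)$ in its expansion is nonnegative, so
$$R(\lambda)\ge\lambda K'(\lambda)-K(\lambda)\sim\lambda x_\lambda/p.$$
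Define $\lambda=\lambda_n$ by $R(\lambda)=\ln n$, and put $u_n=\Psi'(\lambda)$ and $x_n=x_\lambda$. Then $\lambda x_n=O(\ln n)$. Part (i) follows from (8) and (9). Part (iv) follows from (12) and (9), and the first half of (13) follows from (9).

For (ii), the probability in question is at most
$$e^{-\lambda u_n+\delta\lambda x_n}Ee^{\lambda(X_0+X_h)/2}=n^{-1}e^{\delta\lambda x_n-D},$$
where
$$D=\sum_j\Big\{\tfrac12K(\lambda c_j)+\tfrac12K(\lambda c_{j+h})-K\Big(\lambda\frac{c_j+c_{j+h}}2\Big)\Big\}.$$
All terms are nonnegative by convexity. Since the coefficients tend to zero, there is a $j$ with $c_j=1\ne c_{j+h}$. The corresponding term is asymptotic to a positive multiple of $\lambda^q$, because $K_\infty$ is convex, and strictly so on $(0,\infty)$. This proves (ii) for small $\delta$.

Next choose $\varepsilon_n\to0$ such that
$$\ln(1/\varepsilon_n)=o(\lambda^q),\qquad \sigma^2(\varepsilon_n)\lambda^{\max(2,q)}=o(\lambda^q). \tag{14}$$
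For $p\le2$ we have $q\ge2$, and $\varepsilon_n=1/\lambda$ will do. For $p>2$, note that $q(2/p-1)=q-2$. Condition (A3) then gives $\sigma^2(e^{-\eta\lambda^q})=o(\lambda^{q-2})$ for every fixed $\eta>0$, and we let $\eta\to0$ slowly. This is the only use of (A3).

By (7) and (14), condition (11) holds at $\lambda$. By (12), it also holds at $s=\lambda^{-\delta}\le\lambda$, for $0<\delta\le1/2$. Apply (10) to $X_0^J$ at $s$, with $\eta=\delta/4$. Since $R(s)\le\ln n-\delta sx_n$ and $x_s\le x_n$,
$$P(X_0^J>u_n-2\delta x_n)\ge n^{-1}e^{\delta sx_n/2}.$$
Here $sx_n$ is of order $\lambda^q$, whereas $\ln|J|=o(\lambda^q)$. This completes (13).

*Part (iii).* The upper bound follows from (13) by a union bound. For the lower bound, choose greedily a set $B\subset A$ with $|B|\ge|A|/|J|^2$ such that no two of its points differ by an element of $J-J$. The variables $X_t^J$, $t\in B$, are independent. The number of them that exceed $u_n-\delta x_n$ is therefore binomial, with mean $\nu_n\to\infty$ by (13).

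For each $t$, the remainder $X_t-X_t^J$ is independent of $X_t^J$ and has variance $\sigma^2(\varepsilon_n)E\xi^2\to0$. So the expected number of these exceedances at which the remainder is below $-1$ is $o(\nu_n)$. With high probability, at least $\nu_n/2$ of the $X_t$, $t\in A$, thus exceed $u_n-\delta x_n-1$. ∎

**Proof of Theorem 3:** Let $T_a$ index the $m$ largest observations in $A_a$, and let $W_a=X_{[m+1]}(A_a)$. List the excesses $\lambda_n(X_i-W_a)$, $i\in T_a$, in uniformly random order, independently for each $a$. We show that these $km$ variables tend to independent $Exp(1)$ variables.

Fix $a$, and let $i^*$ be the index listed first in $T_a$. Put
$$\Delta=\xi_{i^*}-V_{i^*},\qquad E^*=\Lambda_\xi(\xi_{i^*})-\Lambda_\xi(V_{i^*}).$$
By Lemma 6(i), (iii) and a union bound, $\xi_{i^*}/x_n\to1$ in probability. By Lemma 5, $E^*$ is $Exp(1)$. Hence $V_{i^*}$ is finite with high probability, and (3) gives
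$$\lambda_n\Delta=E^*+o_P(1). \tag{15}$$
Since $\lambda_nx_n\to\infty$, it follows that $\Delta=o_P(x_n)$.

Now lower $\xi_{i^*}$ to $V_{i^*}$, and mark the resulting quantities with a tilde. Then $\tilde X_t=X_t-c_{t-i^*}\Delta$. Fix $L$, and put $\rho_L=\sup_{|j|>L}|c_j|$. By Lemma 6(ii) and (iii), there is $\delta>0$ such that both of the following hold with high probability:

- the $m+1$ largest observations of every block exceed $u_n-\delta x_n/2$;
- $X_t\le u_n-\delta x_n$ whenever $0<|t-i^*|\le L$.

Since $\Delta=o_P(x_n)$, the indices in the second statement are not among the leaders, before or after the change. Every other observation with $t\ne i^*$ moves by at most $\rho_L\Delta$. So the $m$ largest values in $A_a\setminus\{i^*\}$, and the $m+1$ largest in each other block, move by at most $\rho_L\Delta$. As $L$ is arbitrary and $\rho_L\to0$, (15) shows that they move by $o_P(1/\lambda_n)$.

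The $m$th largest value in $A_a\setminus\{i^*\}$ is $W_a$. Denote its changed value by $\tilde W_a$. By the definition of $V_{i^*}$ and continuity, $\tilde X_{i^*}=\tilde W_a$. Therefore
$$\lambda_n(X_{i^*}-W_a)=\lambda_n\Delta+\lambda_n(\tilde W_a-W_a)=E^*+o_P(1).$$
The other $km-1$ excesses differ by $o_P(1)$ from their changed versions. Those versions are functions of $\big(i^*,(\xi_t)_{t\ne i^*}\big)$ and of independent random orderings. By Lemma 5, they are independent of $E^*$.

The same argument applies to every position in every list. The vector of excesses is thus tight. In any limit law, each coordinate is $Exp(1)$ and independent of the vector of the remaining coordinates. This proves the claim.

By Lemma 2 and Lemma 6(iii), (iv),
$$H_i-\Lambda(W_a)=\lambda_n(X_i-W_a)+o_P(1),\qquad i\in T_a.$$
If $m$ independent $Exp(1)$ variables are ordered and zero is appended, their spacings multiplied by $1,\dots,m$, starting from the top, are independent and $Exp(1)$. This gives the first assertion. In the second, the lower bound follows from Lemma 6(iii), (iv), and the upper bound is a union bound. ∎

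**Proof of Theorems 4 and 11:** Put $c_0=w_0=1$. At stage $l\ge1$ we choose an integer $n_l$, large in terms of all earlier choices, and a number $w_l$ with $n_l^{-1}\le w_l\le w_{l-1}/(l+1)$. Set
$$c_j=\gamma_l:=w_l/n_l^2\qquad\text{for }n_l^4\le j<2n_l^4.$$
All remaining coefficients are zero. Then (A2) holds, and
$$\sigma^2(\varepsilon)\le2w_l^2,\qquad \ln(1/\varepsilon)\le3\ln n_l\qquad\text{for }\gamma_l<\varepsilon\le\gamma_{l-1}. \tag{16}$$

Let $X_t'$ be the finite moving average formed from $c_0$ and the stages before $l$. For this process $\Psi'(\lambda)/x_\lambda$ tends to a positive constant. By Lemma 2, $((X_0')_+)^p$ is therefore medium-tailed. A union bound and an independent subsample show that the cumulative hazards of the two largest of $X_1',\dots,X_n'$ are $\ln n+O_P(1)$.

Hence there are a constant $C_l\ge1$ and numbers $b(n)\to\infty$, with $b(n)\le C_l(\ln n)^{1/p}$, that have the following property. For all large $n$, with probability at least $1-1/l$,
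$$|X'_{[i]}-b(n)|\le C_l(\ln n)^{1/p-1},\qquad i=1,2. \tag{17}$$
We take $n_l$ so large that (17) applies at $n_l$, its right side is at most 1, and $b(n_l)\ge l$.

Let $Z_t=X_t-X_t'$. A shift of at most $n_l$ changes at most $2n_l$ terms of each stage, so
$$E\max_{1\le t\le n_l}|Z_t-Z_1|\le 2n_lE|\xi|\sum_{l'\ge l}\gamma_{l'}\le4E|\xi|\,w_l/n_l. \tag{18}$$
By the central limit theorem, and because the later stages have variance $o(w_l^2)$,
$$Z_1/w_l\to N(0,E\xi^2)\quad\text{in distribution as }l\to\infty. \tag{19}$$

*Theorem 11.* Fix $\alpha$ with $\max(0,\tfrac12-\tfrac1p)<\alpha<1-\tfrac1p$, and put $w_l=(\ln n_l)^{-\alpha}$. Then (16) gives (A3). Take $n_l$ so large that $C_l(\ln n_l)^{1/p-1}\le w_l/l$. By (17)–(19),
$$\Big\{\max_{1\le t\le n_l}X_t-b(n_l)\Big\}\Big/w_l\to N(0,E\xi^2).$$
The last assertion follows from the convergence of types theorem.

*Theorem 4.* Put $w_l^2=lC_l^2(\ln n_l)^{2/p-1}$. This is as small as required for large $n_l$, because $p>2$. Before choosing $n_l$, choose $\varepsilon_l\in(0,1)$ such that $\omega\ge6lC_l^2$ on $(0,\varepsilon_l)$. Then take $n_l$ so large that $2w_l^2(\ln1/\varepsilon_l)^{1-2/p}\le1$. By (16), the required bound on $\sigma^2(\varepsilon)$ holds on $(\gamma_l,\gamma_{l-1}]$, whether or not $\varepsilon<\varepsilon_l$.

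Consider the sample of size $n_l$. By (17)–(19), $X_{[2]}\to\infty$ in probability, and with high probability
$$X_{[2]}\le y_l:=2C_l(\ln n_l)^{1/p},\qquad X_{[1]}-X_{[2]}\le3C_l(\ln n_l)^{1/p-1}.$$
There is $\kappa>0$ with $K'(s)\ge\kappa s$ on $[0,1]$. Stage $l$ alone therefore gives $\Psi'(\lambda)\ge\kappa w_l^2\lambda$ for $\lambda\le1/\gamma_l$. If $n_l$ is large, then $y_l/(\kappa w_l^2)\le1/\gamma_l$, and so $\mu(y_l)\le y_l/(\kappa w_l^2)$. Thus, with high probability,
$$\mu(X_{[2]})\,(X_{[1]}-X_{[2]})\le6/(\kappa l).$$
Lemma 2 applies to the completed process, since it does not require (A3). It yields $H_{[1]}-H_{[2]}\to0$ in probability. ∎

**Proof of Theorem 7:** By Theorem 3, $Y_{[2]}\to\infty$ in probability, and
$$\Lambda_G(Y_{[2]}+S(A))-\Lambda_G(Y_{[2]})=H_{[1]}-H_{[2]}\to Exp(1)$$
in distribution. The three statements follow from Definition 1 and the monotonicity of $\Lambda_G$. ∎

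**Proof of Theorems 8 and 9:** We first show that if $y_n\to\infty$ and $\Lambda_G(y_n)=o(\ln n)$, then
$$-\ln\bar G_A(y_n)/\Lambda_G(y_n)\to1\quad\text{in probability}. \tag{20}$$
The lower bound follows from Markov's inequality. For the upper bound, fix $\varepsilon>0$ and put $N=\lceil e^{(1+\varepsilon)\Lambda_G(y_n)}\rceil$, so that $N\to\infty$ and $N=o(n)$. Take $\lfloor|A|/N\rfloor$ disjoint subsets of $A$ of size $N$. By the last assertion of Theorem 3, each contains an observation above $y_n$ with probability tending to one, uniformly over the subsets. With high probability at least half of them do, and then $\bar G_A(y_n)\ge1/(4N)$. This proves (20).

(i) Here $\Lambda_G(y)\sim\theta y$. By Theorem 3, $\ln Y_{[1]}/\ln\ln n\to1$ in probability. Apply (20) at $y_n=(1\pm\varepsilon)\ln\ln n$ and use monotonicity. The first factor in (2) then tends to $\theta$ in probability, so $T(A)=H_{[1]}-H_{[2]}+o_P(1)$. Theorem 3 now gives (i) and the gamma limit in Theorem 9.

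(ii) With high probability, $S(A)\ge(H_{[1]}-H_{[2]})Y_{[2]}^\varepsilon$. Since $Y_{[1]}\le2\max\{Y_{[2]},S(A)\}$, it follows that $S(A)/\ln Y_{[1]}\to\infty$ in probability. Also $\bar G_A(\ln Y_{[1]})\to0$ in probability, by Markov's inequality at large fixed levels. Hence $T(A)\to\infty$.

(iii) For large $y$ we have $y\le\Lambda_G(y)\le y^b$, with $b=2+1/\varepsilon$. So, with high probability,
$$(\ln n)^{1/(2b)}\le Y_{[2]}\le Y_{[1]}\le2\ln n.$$
By (20) at $y_n=\ln(2\ln n)$, the first factor in (2) is at most a power of $\ln\ln n$. On the other hand, $S(A)\le(H_{[1]}-H_{[2]})(\ln n)^{-\varepsilon/(2b)}$. Hence $T(A)\to0$.

The remaining statements of Theorem 9 follow by adding over the blocks. ∎

**Proof of Theorem 10:** Fix $s,t>0$. Form a random set $A$ by retaining each index in $\{1,\dots,n\}$ independently with probability $\pi=s/d$. Let $D(A)=H_{[1]}(A)-H_{[2]}(A)$, with $D(A)=0$ if $|A|<2$. Let $Z_n$ be the conditional probability, given the data, that $D(A)>t$.

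Take an independent copy $A'$ of $A$. With high probability, $A$ and $A'\setminus A$ are blocks of size of order $n/d$. The probability that one of the two leaders of $A'$ lies in $A$ is at most $2\pi$. The uniform form of Theorem 3 therefore gives $EZ_n\to e^{-t}$ and $EZ_n^2\to e^{-2t}$. Hence $Z_n\to e^{-t}$ in probability.

Let $N_b=\#\{i\le n:H_i>H_{[b]}+t\}$, and put $\nu_n(v)=N_{\lceil vd\rceil\wedge n}/d$. The function $\nu_n$ is nondecreasing and is at most $v$. Summing over the ranks of the two largest retained observations,
$$Z_n=\sum_{b=2}^n\pi^2(1-\pi)^{b-2}N_b=s^2\int_0^\infty e^{-sv}\nu_n(v)\,dv+o(1).$$
Every subsequence has a further subsequence along which this converges almost surely to $e^{-t}$ for all rational $s>0$. By Helly's theorem and the uniqueness of Laplace transforms, $\nu_n(v)\to ve^{-t}$ along it, for every $v>0$. Thus $\nu_n(v)\to ve^{-t}$ in probability, and $v=1$ gives the first assertion.

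Taking $v=2$ and $v=4$, and varying $t$, shows that $H_{[d]}-H_{[2d]}$ and $H_{[2d]}-H_{[4d]}$ tend to $\ln2$ in probability. Also $H_{[4d]}\to\infty$ in probability, because for every $M$,
$$(1-\pi)^{4d}\,P(H_{[4d]}\le M)\le P\Big(\max_{i\in A}H_i\le M\Big)\to0,$$
while $(1-\pi)^{4d}\to e^{-4s}$.

Finally, $Y_t=U(e^{H_t})$, where $U(x)=G^{-1}(1-1/x)$. The domain of attraction condition states that, for some positive function $a$,
$$\{U(xz)-U(x)\}/a(x)\to(z^\gamma-1)/\gamma\qquad(x\to\infty)$$
locally uniformly in $z>0$, the limit being $\ln z$ when $\gamma=0$. The ratio in the estimator therefore tends to $2^\gamma$. ∎
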